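# Private Nonparametric Regression: A Sharp Threshold for Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary class can be learned with differential privacy exactly when it can be learned online. For real-valued classes, the general positive result requires the sequential fat-shattering dimension at scale $\eta$ to grow more slowly than $1/\eta$, and its sample complexity is exponential in that dimension. We determine what happens for convex classes whose dimension grows as $\eta^{-p}$, for every $p\ne1$. If $p<1$, every such class has a proper $(\varepsilon,\delta)$-private learner with excess loss $O(1/\sqrt n+\sqrt{\log(1/\delta)}/\varepsilon n)$. This is the rate for a single parameter, and it is optimal up to the factor $\sqrt{\log(1/\delta)}$. For every $p>1$, we construct a convex class that cannot be learned privately at any sample size. The upper bound rests on an embedding of bounded Gaussian width, and the lower bound on signed graphs of large girth.

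## 1 Introduction

Many standard models in nonparametric regression are convex sets of functions. Examples include smoothness classes, kernel classes and norm-bounded linear predictors. We study when such a class can be learned with differential privacy, and at what rate.

The learner receives $n$ i.i.d. examples from a distribution $P$ on $\mathcal X\times[-1,1]$. It must privately release a function $h$ whose population loss $L(h)=\mathbb E|h(x)-y|$ is close to the best in a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Without privacy, learnability is governed by the fat-shattering dimension $\mathrm{fat}_\eta(\mathcal F)$. Online learnability is governed by its sequential version $\mathrm{sfat}_\eta(\mathcal F)\ge\mathrm{fat}_\eta(\mathcal F)$ [RST15].

For binary classes, private and online learnability coincide [ALMM19, BLM20], and Bun et al. [BLM20] asked about the extension to regression. Jung et al. [JKT20] showed that online learnability remains necessary. Golowich [Gol21] proved private learnability under the growth condition $\liminf_{\eta\to0}\eta\cdot\mathrm{sfat}_\eta(\mathcal F)=0$. When $\mathrm{sfat}_\eta\asymp\eta^{-p}$, his theorem applies for $p<1$ and reaches error $\alpha$ with $\exp(\widetilde O(\alpha^{-p/(1-p)}))$ examples.

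This leaves two questions: what is the right rate for $p<1$, and does anything change at $p=1$? Convex classes give reason to doubt that anything does. The unit ball of a Hilbert space has $p=2$ and is privately learnable [JT14]. We answer both questions for convex classes.

**Theorem 1 (below the threshold).** *Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be convex, with $\mathrm{fat}_\eta(\mathcal F)\le c_0\eta^{-p}$ for all $\eta>0$, where $0<p<1$. For $\varepsilon\le1$ and $\delta\le1/2$ there is an $(\varepsilon,\delta)$-DP algorithm that outputs $\hat f\in\mathcal F$ with*
$$\mathbb E[L(\hat f)]\le\inf_{f\in\mathcal F}L(f)+C\left(\frac1{\sqrt n}+\frac{\sqrt{\log(1/\delta)}}{\varepsilon n}\right),$$
*where $C$ depends only on $p$ and $c_0$.*

**Theorem 2 (above the threshold).** *For every $p>1$ there is a symmetric convex class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ on a countable domain, with $\mathrm{sfat}_\eta(\mathcal F)\le C_p\eta^{-p}$ for all $\eta>0$, that has the following property. For every $n$, every $(1,\frac1{10n})$-DP algorithm on $n$ examples has expected loss more than $10^{-7}$ on some distribution labeled exactly by a member of $\mathcal F$.*

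Thus the worst case passes directly from the parametric rate to impossibility. Theorem 1 needs only the smaller, non-sequential dimension, while Theorem 2 applies even to improper learners with noiseless labels. We do not settle the endpoint $\mathrm{sfat}_\eta\asymp1/\eta$, or the rate for non-convex classes with $p<1$.

Two standard approaches fall short of Theorem 1. The exponential mechanism on a uniform net pays for the entropy in the supremum norm, which can be much larger than the fat-shattering dimension. For example, linear functions of norm at most $r$ on the Euclidean ball of dimension $r^{-2p/(2-p)}$ have $\mathrm{fat}_\eta=O(\eta^{-p})$. Yet their uniform entropy at scale $r/2$ is of the order of the dimension, which exceeds $1/r$ when $p>2/3$. The second approach is to embed the class in a Hilbert ball and perturb the output, and this gives a privacy cost of order $1/\sqrt{\varepsilon n}$. Our techniques are as follows.

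**An embedding of bounded Gaussian width.** Among all Euclidean norms that dominate the supremum norm, we choose one that minimizes the Gaussian width of the class. The optimality conditions produce a distribution on $\mathcal X$. Pisier's inequality shows that a large width would force large entropy under this distribution. This combines John's contact-point argument with ideas of Figiel and Tomczak-Jaegermann and of Milman and Pisier (see [Pis89]). We then run the iterative localization scheme of Feldman et al. [FKT20], controlling its noise by projection as in Nikolov et al. [NTZ13]. Gaussian width was used in private optimization by Talwar et al. [TTZ14]. Section 3 has the details.

**Signed graphs of large girth.** Our hard functions live on a product of signed graphs and decay with the logarithm of the distance from a center. The signs are consistent locally but not globally, and a spectral argument turns this into a privacy lower bound. The main difficulty is the convex hull, for which the usual sampling argument gives only the exponent $2$. We reach every exponent above $1$ by factoring the evaluation matrix online, with both factors bounded in $\ell_1$. The factorization uses online forms of ball growing and of heavy-path decomposition. Large girth is a known obstruction to Property A in coarse geometry [Wil11], and it plays a similar role here. Section 4 has the details.

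Recent work [Sep26] separates online from private learnability for partial binary classes, already at Littlestone dimension one, answering a question of [AHHM21, FHM+24]. What Theorem 2 adds to such qualitative separations is that the class is total and convex, and that its growth is arbitrarily close to the growth that guarantees learnability.

## 2 Preliminaries

### 2.1 Nonparametric Regression

We write $S=((x_1,y_1),\dots,(x_n,y_n))$ for the dataset and $\hat L$ for the empirical loss. Logarithms are to base two unless written $\ln$.

**Definition 2.1.** Consider a complete binary tree whose internal nodes are labeled by pairs $(x,s)\in\mathcal X\times\mathbb R$. It is *$\eta$-shattered* by $\mathcal F$ if every root-to-leaf path has some $f\in\mathcal F$ with $f(x)\ge s+\eta/2$ at each right turn and $f(x)\le s-\eta/2$ at each left turn. The largest depth of such a tree is $\mathrm{sfat}_\eta(\mathcal F)$. Requiring each label to depend only on the depth of its node gives $\mathrm{fat}_\eta(\mathcal F)$.

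Let $N(\mathcal F,\mu,\eta)$ be the number of $L_2(\mu)$-balls of radius $\eta$ needed to cover $\mathcal F$. We use three classical results.

**Lemma 2.2 ([MV03]).** *There are absolute constants $c,C>0$ such that $\log N(\mathcal F,\mu,\eta)\le C\,\mathrm{fat}_{c\eta}(\mathcal F)\log(2/\eta)$ for all $\mathcal F\subseteq[-1,1]^{\mathcal X}$, all probability measures $\mu$ and all $0<\eta<1$.*

**Lemma 2.3 (Pisier's inequality, [Pis89, Chapter 2]).** *Let $Y$ be a $k$-dimensional normed space, let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, and let $\Psi:\mathbb R^m\to Y$ be bounded and measurable. Set $y_i=\mathbb E[\zeta_i\Psi(\zeta)]$. Then, for an absolute constant $C_0$,*
$$\Big(\mathbb E\Big\|\sum_i\zeta_iy_i\Big\|_Y^2\Big)^{1/2}\le C_0\log(k+1)\,\big(\mathbb E\|\Psi(\zeta)\|_Y^2\big)^{1/2}.$$

**Lemma 2.4 ([ES63, MSS15]).** *There are finite connected $3$-regular bipartite graphs of arbitrarily large girth. Each has a $\pm1$ signing of its edges whose signed adjacency matrix has operator norm at most $2\sqrt2$.*

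### 2.2 Differential Privacy

**Definition 2.5.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal O]+\delta$ for every event $\mathcal O$ and all $S,S'$ that differ in one example.

Private learnability in [Gol21] requires sample size $\delta^{-o(1)}$, which gives $\delta\le1/(10n)$ for small $\delta$. So the class in Theorem 2 is not privately learnable in that sense.

**Lemma 2.6 ([BS16]).** *Suppose that step $i$ of an adaptive algorithm releases a vector of Euclidean sensitivity $\Delta_i$ plus $\mathcal N(0,\sigma_i^2I)$ noise. If $\sum_i\Delta_i^2/(2\sigma_i^2)\le\rho$, then the algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

## 3 Algorithms Below the Threshold

In this section $\mathcal F$ satisfies the assumptions of Theorem 1, $\kappa=(1-p)/2$, and $C$ denotes constants that depend only on $p$ and $c_0$. Section 3.1 constructs a Euclidean geometry for $\mathcal F$, and Section 3.2 optimizes privately in it.

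### 3.1 An Embedding of Bounded Gaussian Width

**Proposition 3.1.** *Let $\mathcal K$ be the convex hull of finitely many members of $\mathcal F$, and let $E$ be the span of $\mathcal K-\mathcal K$. There are an inner product on $E$, with norm $\|\cdot\|\ge\|\cdot\|_\infty$, and a seminorm $Z$ on $E$ such that*
$$\langle\zeta,u\rangle\le\min\{1,\|u\|^\kappa\}\,Z(\zeta)\qquad\text{for all }\zeta\in E,\ u\in\mathcal K-\mathcal K.\tag{1}$$
*Moreover, $\mathbb E[Z(\zeta)^2]\le C$ when $\zeta$ is a standard Gaussian vector in $E$.*

The main step is the following lemma, whose bound does not depend on the dimension.

**Lemma 3.2.** *Let $\mathcal G$ be a compact symmetric convex set that spans a finite-dimensional space $E$ of bounded functions on $\mathcal X$. Suppose that $\ln N(\mathcal G,\mu,\eta)\le A\eta^{-q}$ for all $\eta>0$ and all finitely supported $\mu$, where $0<q<1$. Then $E$ has an inner product with $\|\cdot\|\ge\|\cdot\|_\infty$ and*
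$$\mathbb E\max_{g\in\mathcal G}\langle\zeta,g\rangle\le C_qA^{1/q}.$$

*Proof.* By compactness there is a finite $\mathcal X_0\subseteq\mathcal X$ with $\|g\|_\infty\le2\max_{x\in\mathcal X_0}|g(x)|$ for all $g\in E$. It suffices to dominate this maximum and then double the norm. Identify $E$ with $\mathbb R^m$ and write $g(x)=\langle v_x,g\rangle$. Over invertible matrices $U$, consider the problem
$$\text{minimize }\ \mathbb E\max_{g\in\mathcal G}\langle\zeta,Ug\rangle\qquad\text{subject to }\ \|U^{-\top}v_x\|_2^2\le1\quad(x\in\mathcal X_0).$$
The objective is a norm of $U$. The constraints bound $U^{-1}$, since the vectors $v_x$ span $\mathbb R^m$. Hence the minimum $\gamma$ is attained, and after a change of coordinates it is attained at $U=I$. Then $|g(x)|\le\|g\|_2$ on $\mathcal X_0$, and it remains to bound $\gamma$.

Let $g^\star(\zeta)$ be the almost surely unique maximizer of $\langle\zeta,g\rangle$, and let $B=\mathbb E[g^\star(\zeta)\zeta^\top]$. By dominated convergence, the derivative of the objective at $I$ in direction $H$ is $\operatorname{tr}(HB)$. The derivative of the constraint at $x$ is $-2\operatorname{tr}(Hv_xv_x^\top)$. The direction $H=I$ strictly decreases every tight constraint, so the Karush–Kuhn–Tucker conditions hold. They say that $B$ is a nonnegative combination of matrices $v_xv_x^\top$ with $\|v_x\|_2=1$. Since $\operatorname{tr}B=\gamma$, there is a probability measure $\mu$ on $\mathcal X_0$ with
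$$B=\gamma\Sigma,\qquad\Sigma=\mathbb E_{x\sim\mu}[v_xv_x^\top],\qquad\operatorname{tr}\Sigma=1.$$
Note that $\|g\|_{L_2(\mu)}=\|\Sigma^{1/2}g\|_2$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$. Fix $k$ with $s_k>0$, and let $\Pi$ project onto the top $k$ eigenvectors. Apply Lemma 2.3 to $\Psi=\Pi g^\star$, in the $k$-dimensional space with unit ball $\Pi\mathcal G$. Here $\sum_i\zeta_iy_i=\gamma\Pi\Sigma\zeta$. By Markov's inequality, with probability at least $1/2$,
$$\frac{\gamma}{2C_0\log(k+1)}\,\Sigma^{3/2}\Pi\zeta\ \in\ \Pi\Sigma^{1/2}\mathcal G.$$
The set on the right is covered by $e^k$ Euclidean balls of radius $\eta_k=(A/k)^{1/q}$. The vector on the left has $k$ independent Gaussian coordinates, each with standard deviation at least
$$\tau=\frac{\gamma s_k^{3/2}}{2C_0\log(k+1)}.$$
The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so each covering ball has probability at most $(e\eta_k^2/(k\tau^2))^{k/2}$. A union bound gives $\tau\le2e^{3/2}\eta_k/\sqrt k$. That is,
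$$\gamma^{2/3}s_k\le\Big(4e^{3/2}C_0A^{1/q}\,k^{-1/q-1/2}\log(k+1)\Big)^{2/3}.$$
Now sum over $k$. The left side sums to $\gamma^{2/3}$. The right side is summable because $\frac23(\frac1q+\frac12)>1$ when $q<1$. ∎

*Proof of Proposition 3.1.* We apply the lemma to a set in which small differences are magnified. Let $\mathcal D=\mathcal K-\mathcal K$ and
$$\mathcal D_j=\{2^{\kappa j}u:\ u\in\mathcal D,\ \|u\|_\infty\le2^{1-j}\}\qquad(j\ge0).$$
Let $\mathcal G$ be the closure of the set of finite sums $\sum_jg_j$ with $g_j\in\mathcal D_j$. It is symmetric, convex and uniformly bounded by $C$, and it contains every $\mathcal D_j$.

To cover $\mathcal G$ at scale $\eta\le1$, choose $J$ with $2^J\le C\eta^{-1/(1-\kappa)}$ such that the terms $j>J$ sum to at most $\eta/2$ uniformly. Cover each remaining $\mathcal D_j\subseteq2^{\kappa j}(\mathcal F-\mathcal F)$ at scale $\eta/(2J+2)$. Lemma 2.2 gives
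$$\log N(\mathcal G,\mu,\eta)\le C\eta^{-p/(1-\kappa)}\log^3(2/\eta).$$
Since $p/(1-\kappa)=2p/(1+p)<1$, Lemma 3.2 applies.

Set $Z(\zeta)=\max_{g\in\mathcal G}\langle\zeta,g\rangle$, so that $\mathbb EZ\le C$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le\max_{g\in\mathcal G}\|g\|^2\le\frac\pi2(\mathbb EZ)^2$, and hence $\mathbb EZ^2\le C$.

Finally, for $0\ne u\in\mathcal D$ choose $j\ge0$ with $2^{-j}<\|u\|_\infty\le2^{1-j}$. Then $2^{\kappa j}u\in\mathcal G$, so $\langle\zeta,u\rangle\le2^{-\kappa j}Z(\zeta)$. This implies (1). ∎

### 3.2 Localization with Projections

We first note that $\mathcal F$ is totally bounded in the supremum norm. Indeed, apply Proposition 3.1 to the hull of $M$ members that are pairwise $\eta$-separated in $\|\cdot\|_\infty$, and hence in $\|\cdot\|$. Sudakov's inequality and (1) give $\eta\sqrt{\log M}\le C$.

We can therefore fix a finite uniform $(1/n)$-net inside $\mathcal F$, independently of the data. Let $\mathcal K\subseteq\mathcal F$ be its convex hull, with the norm from Proposition 3.1.

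> **Algorithm 1: Localization with Projections**
>
> **Require:** dataset $S$ of size $n\ge2$, set $\mathcal K$, fixed initial point $f_0\in\mathcal K$.
>
> 1. Set $k=\lceil4\log n\rceil$ and $\lambda=6\sqrt{\ln(1/\delta)}/(\varepsilon n)$.
> 2. For $i=1,\dots,k$:
>    - Set $\lambda_i=2^i\lambda$ and $\sigma_i=i2^{-i}$.
>    - Compute $\hat f_i=\arg\min_{f\in\mathcal K}\ \hat L(f)+\frac{\lambda_i}2\|f-f_{i-1}\|^2$.
>    - Draw a standard Gaussian $\zeta_i\in E$, and let $f_i$ be the projection of $\hat f_i+\sigma_i\zeta_i$ onto $\mathcal K$.
> 3. Return $f_k$.

*Proof of Theorem 1.* We begin with privacy. The loss on each example is convex and $1$-Lipschitz in $\|\cdot\|$. By strong convexity, $\hat f_i$ has sensitivity at most $2/(\lambda_in)$ given $f_{i-1}$. Lemma 2.6 therefore applies with
$$\rho=\frac2{\lambda^2n^2}\sum_{i\ge1}\frac1{i^2}\le\frac{\varepsilon^2}{9\ln(1/\delta)},$$
and the algorithm is $(\varepsilon,\delta)$-DP.

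For utility, let $\hat f_0$ minimize $\hat L$ over $\mathcal K$, and set $r_i=\|f_i-\hat f_i\|$. Every $u\in\mathcal K-\mathcal K$ has $\|u\|^2=\mathbb E\langle\zeta,u\rangle^2\le\mathbb EZ^2$. So $\mathcal K$ has diameter at most $C$, and $r_0\le C$. For $i\ge1$, the optimality condition for the projection and (1) give
$$r_i^2\le\sigma_i\langle\zeta_i,f_i-\hat f_i\rangle\le\sigma_ir_i^\kappa Z(\zeta_i).$$
Hence $\mathbb Er_i^2\le\mathbb E(\sigma_iZ)^{2/(2-\kappa)}\le C\sigma_i^{1+\kappa/2}$.

Comparing $\hat f_i$ with the feasible point $\hat f_{i-1}$ shows that $\hat L(\hat f_i)\le\hat L(\hat f_{i-1})+\frac{\lambda_i}2r_{i-1}^2$. Summing over the phases,
$$\mathbb E[\hat L(f_k)-\hat L(\hat f_0)]\le\mathbb Er_k+C\lambda\Big(1+\sum_{i\ge1}2^i(i2^{-i})^{1+\kappa/2}\Big)\le\frac Cn+C\lambda.$$

Finally, the functions $f-f_0$, $f\in\mathcal K$, are linear predictors of norm at most $C$ on features of norm at most one. By symmetrization and contraction, passing to the population loss costs $C/\sqrt n$ in expectation. Replacing $\mathcal F$ by $\mathcal K$ costs $1/n$. ∎

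The same proof applies to any bounded loss that is convex and Lipschitz in the prediction.

## 4 Lower Bounds

We first record the standard reason that Theorem 1 is tight. Suppose two members of $\mathcal F$ take values $u<u'$ at a point $x$. Put all the mass on $x$, with label $u'$ with probability $\frac12\pm\gamma$ and label $u$ otherwise. A learner's expected excess losses on these two distributions sum to at least $2\gamma(u'-u)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between its two output laws. This distance is $O(\gamma\sqrt n)$. For $\delta\le\varepsilon\le1$, coupling the two datasets also bounds it by $6\gamma\varepsilon n$. So every class with two distinct members has minimax excess loss $\Omega(\min\{1,1/\sqrt n+1/\varepsilon n\})$.

The rest of this section proves Theorem 2.

### 4.1 The Construction

For each integer $D\ge1$ we choose a large power of two $R$, and then a signed graph from Lemma 2.4 whose girth $g$ is large in terms of $D$ and $R$. Let $V$ be its vertex set and $d$ its metric. When $d(u,v)<g/2$, let $\mathrm{sg}(u,v)$ be the product of the signs on the unique shortest path from $u$ to $v$. A closed walk shorter than $g$ uses each edge an even number of times. Therefore
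$$\mathrm{sg}(u,v)=\mathrm{sg}(u,c)\,\mathrm{sg}(c,v)\quad\text{whenever }d(u,v)+d(u,c)+d(c,v)<g.\tag{2}$$

For $0\le j<R$, $u,v\in V$ and $\theta,x\in V^D$, define
$$k_j(u,v)=\mathrm{sg}(u,v)\big(e^{-d(u,v)/2^j}-e^{-R^2}\big)_+,$$
$$K_j(\theta,x)=\prod_{i=1}^Dk_j(\theta_i,x_i),\qquad K(\theta,x)=\frac1R\sum_{j=0}^{R-1}K_j(\theta,x).$$
In particular, $k_j$ is zero at distances $R^22^j$ and above.

The domain $\mathcal X$ is the disjoint union of the sets $V^D$ over all $D$, each with its own graph. Extend each function $K(\theta,\cdot)$ by zero outside its own block. The class $\mathcal F$ is the convex hull of all the functions $\pm K(\theta,\cdot)$.

### 4.2 The Class Is Not Privately Learnable

Fix $D$. For $\theta\in V^D$ and $\omega\in\{\pm1\}$, the distribution $P_{\theta,\omega}$ draws each $x_i$ independently and uniformly from the three neighbors of $\theta_i$. The label is
$$y=\omega K(\theta,x)=\beta\,\omega\prod_i\mathrm{sg}(\theta_i,x_i),\qquad\beta=\frac1R\sum_{j<R}\big(e^{-2^{-j}}-e^{-R^2}\big)^D.$$
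Since $\beta\to1$ as $R\to\infty$, we may take $R$ large enough that $\beta\ge1/2$.

**Proposition 4.1.** *If $D$ is large enough in terms of $n$, every $(1,\frac1{10n})$-DP algorithm on $n$ examples has expected loss more than $10^{-7}$ on some $P_{\theta,\omega}$.*

In what follows, $(\theta,\omega)$ is uniform and $S\sim P_{\theta,\omega}^n$. We begin by showing that $S$ is almost uncorrelated with every function that is odd in $\omega$.

**Lemma 4.2.** *For every map $\varphi$ from $V^D$ to a Euclidean space,*
$$\mathbb E\big\|\mathbb E[\omega\varphi(\theta)\mid S]\big\|^2\le(1-3^{-n-1})^D\,\mathbb E\|\varphi(\theta)\|^2.$$

*Proof.* It suffices to treat real-valued $\varphi$. Write $\omega=\prod_i\omega_i$ with independent uniform signs $\omega_i$. Let $O_i$ list the pairs $(x_i,\omega_i\,\mathrm{sg}(\theta_i,x_i))$ for the $n$ examples. The triples $(\theta_i,\omega_i,O_i)$ are i.i.d., and $S$ is a function of $O=(O_1,\dots,O_D)$.

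For $\psi:V\to\mathbb R$, define $T\psi=\mathbb E[\omega_1\psi(\theta_1)\mid O_1]$. Then $\mathbb E[\omega\varphi(\theta)\mid O]=T^{\otimes D}\varphi$. So it is enough to show that $\|T\|^2\le1-3^{-n-1}$ as an operator between $L_2$ spaces.

Consider the event that all $n$ examples have the same first coordinate. It has probability $3^{1-n}$ and is determined by $O_1$. It is independent of $\theta_1$, $\omega_1$ and the first example, taken jointly. On this event $O_1$ repeats one pair $(v,\tau)$, with $v$ uniform, and $T\psi=\tau(M\psi)(v)/3$, where $M$ is the signed adjacency matrix. Using Lemma 2.4 on the event and Jensen's inequality off it,
$$\mathbb E(T\psi)^2\le\big(\tfrac89\,3^{1-n}+1-3^{1-n}\big)\,\mathbb E\psi^2=(1-3^{-n-1})\,\mathbb E\psi^2.\qquad∎$$

*Proof of Proposition 4.1.* Suppose the expected loss is at most $10^{-7}$ on every $P_{\theta,\omega}$, and let $\delta=1/(10n)$. Let $h\in\{\pm1\}^{V^D}$ be the sign of the output. Write $\mu_S$ for its law given $S$, and $\mu_{\theta,\omega}$ for its law given $(\theta,\omega)$. We consider three events.

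First, call $h$ *good* for $(\theta,\omega)$ if it mispredicts the sign of the label with probability at most $10^{-6}$ under $P_{\theta,\omega}$. Since $\beta\ge1/2$, this probability has mean at most $2\cdot10^{-7}$. So $h$ fails to be good with probability at most $0.2$.

Second, say that $h$ *fits* $S$ if it predicts at least half of the signs in $S$. Replacing one example by a fresh one and using privacy, the expected fraction of errors on $S$ is at most $2e\cdot10^{-7}+\delta$. So $h$ fails to fit with probability at most $0.21$.

Third, let $\mu_l$ be the law of $h$ given $(\theta,\omega)$ and the first $l$ examples, and let $B_l=\{h:\mu_l(h)>2e\,\mu_{l-1}(h)\}$. Privacy gives
$$\mu_l(B_l)\le e\,\mu_{l-1}(B_l)+\delta\le\mu_l(B_l)/2+\delta,$$
so $\mu_l(B_l)\le2\delta$. By a union bound, $\mu_S(h)\le6^n\mu_{\theta,\omega}(h)$ except with probability $2n\delta=0.2$.

All three events hold together with probability at least $1/3$. Define vectors indexed by $h$, each of norm at most one:
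$$\psi_{\theta,\omega}(h)=\sqrt{\mu_{\theta,\omega}(h)}\,\mathbf 1\{h\text{ good for }(\theta,\omega)\},\qquad\chi_S(h)=\sqrt{\mu_S(h)}\,\mathbf 1\{h\text{ fits }S\}.$$
Restricting to the three events gives $\mathbb E\langle\psi_{\theta,\omega},\chi_S\rangle\ge\frac13\,6^{-n/2}$.

On the other hand, given $(\theta,\omega)$, a fixed $h$ that is good for $(\theta,-\omega)$ fits $S$ with probability at most $2^n(10^{-6})^{n/2}=500^{-n}$. By Cauchy–Schwarz,
$$\mathbb E\langle\psi_{\theta,-\omega},\chi_S\rangle\le500^{-n/2}\le\tfrac16\,6^{-n/2}.$$

Now let $\varphi(\theta)=\psi_{\theta,+1}-\psi_{\theta,-1}$. Then $\|\varphi(\theta)\|^2\le2$ and $\omega\varphi(\theta)=\psi_{\theta,\omega}-\psi_{\theta,-\omega}$. Lemma 4.2 yields
$$\tfrac16\,6^{-n/2}\le\mathbb E\langle\omega\varphi(\theta),\chi_S\rangle\le\sqrt2\,(1-3^{-n-1})^{D/2},$$
which is false for large $D$. ∎

### 4.3 The Sequential Dimension of the Convex Hull

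We bound the dimension through a representation that is preserved by convex combinations.

**Definition 4.3.** An *online factorization* of a kernel $Q:\Theta\times\mathcal X\to[-1,1]$, of length $m$, is a deterministic procedure that reads points $x_1,\dots,x_m\in\mathcal X$ in order. At time $t$ it may create finitely many *features* $a:\Theta\to\mathbb R$. It then assigns coefficients $b_t(a)$ to the features created so far. It has *error* $\xi$ and *cost* $AB$ if, for all inputs and all $\theta$ and $t$,
$$\Big|Q(\theta,x_t)-\sum_ab_t(a)a(\theta)\Big|\le\xi,\qquad\sum_a|a(\theta)|\le A,\qquad\sum_a|b_t(a)|\le B.$$
The middle sum is over all features created during the run. By rescaling, we may always take $A=1$.

**Proposition 4.4.** *Fix $\kappa>0$ and $D$. If $R$ is large enough, and then $g$ is large enough, the following holds. For every $m\ge16$, the kernel $K$ has an online factorization of length $m$, error $1/m$ and cost $C_\kappa m^\kappa$. The constant $C_\kappa$ does not depend on $D$.*

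The proof uses two lemmas. For a sequence of points in a metric space, let $N_t(r)$ be the number of indices $s\le t$ with $x_s$ within distance $r$ of $x_t$.

**Lemma 4.5.** *Fix radii $r\le r'$ and an integer $k$. Consider any set of times $t$ at which $2^k\le N_t(r)\le N_t(r')<2^{k+1}$. At each such time, attach $x_t$ to an existing center within distance $2r$, or make $x_t$ a new center if there is none. Then any two centers are more than $r'-r$ apart.*

*Proof.* Let $x_s,x_t$ be centers with $s<t$. Their balls of radius $r$ are disjoint, and each contains at least $2^k$ of the first $t$ points. If the centers were within $r'-r$ of each other, we would have $N_t(r')\ge2^{k+1}$. ∎

The second lemma handles one coordinate at one scale. We prove it in Appendix A.

**Lemma 4.6.** *Fix $\kappa'>0$. If $R$ is large enough, and then $g$ is large enough, the following holds. For all $j<R$ and $m\ge\sqrt R$, the kernel $k_j$ has an online factorization of length $m$, error $1/m^2$ and cost $m^{\kappa'}$.*

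Treating every scale with this lemma would lose a factor of $R$. We show that each point needs it at only a few scales.

*Proof of Proposition 4.4.* Give $V^D$ the metric $\rho(x,x')=\max_id(x_i,x'_i)$. Then $K_j(\theta,x)=0$ when $\rho(\theta,x)\ge R^22^j$. Write $\mathrm{sg}(c,x)=\prod_i\mathrm{sg}(c_i,x_i)$. The function $|k_j|$ is $2^{-j}$-Lipschitz in each argument, so (2) gives
$$|K_j(\theta,x)-\mathrm{sg}(c,x)K_j(\theta,c)|\le D\,2^{-j}\rho(c,x)\qquad\text{when }\rho(c,x)\le2^j.\tag{3}$$

Let $w=\lceil\log(16mDR^2)\rceil$. At time $t$, set $n_t(j)=\lfloor\log N_t(2^j)\rfloor$ for $j\in\mathbb Z$. This function is nondecreasing, with values between $0$ and $\log m$. For each such value $k$, define the interval of scales
$$J_k=\{0\le j<R:\ n_t(j-w)=n_t(j+w)=k\}.$$
Call a scale *active* if it lies in no $J_k$. Each jump of $n_t$ makes at most $2w$ scales active, so there are at most $2w\log m$ active scales.

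*Scales that are not active.* Let $q$ be the least power of two that is at least $\max\{1,R/m^3\}$. The dyadic intervals of length between $q$ and $R$ have at most $1+3\log m$ different lengths. Take the maximal such intervals inside each $J_k$. There are at most two of each length, and they miss at most $2(q-1)\le4R/m^3$ scales of $J_k$. We ignore the missed scales, at a total error of at most $4(1+\log m)/m^3\le1/(4m)$.

For each selected interval $I=[j_1,j_2]\subseteq J_k$, apply the rule of Lemma 4.5 with $r=2^{j_1-w}$ and $r'=2^{j_2+w}$. We keep a separate set of centers for each pair $(I,k)$. A new center $c$ creates the feature
$$a_{I,k,c}(\theta)=\frac1R\sum_{j\in I}K_j(\theta,c).$$
The point $x_t$ uses the feature of its center with coefficient $\mathrm{sg}(c,x_t)$. By (3), the total error over all selected intervals is at most $2D\cdot2^{-w}\le1/(8m)$.

Centers with the same pair $(I,k)$ are more than $2R^22^{j_2}$ apart, so their features have disjoint supports. Each of these features is bounded by $|I|/R$. Summing over the intervals of one length, over the lengths and over $k$ gives $\sum_a|a(\theta)|=O(\log^2m)$. The coefficients at time $t$ also have absolute sum $O(\log^2m)$.

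*Active scales.* If $m\le\sqrt R$, we ignore them. The error is at most $2w\log m/R$, which is at most $1/(4m)$ once $R$ is large in terms of $D$.

If $m>\sqrt R$, we may assume that $m\ge8D$, and then $w=O(\log m)$. For each $j$, run the procedure of Lemma 4.6 in each coordinate, with $\kappa'=\kappa/(2D)$ and $A=1$. Multiplying features and coefficients across the coordinates gives a factorization of $K_j$ with $A=1$, $B=m^{\kappa/2}$ and error
$$(1+m^{-2})^D-1\le2D/m^2\le1/(4m).$$
Scale these features by $1/R$, so that over all $j$ they add at most $1$ to $\sum_a|a(\theta)|$. At time $t$, use them only for the active scales. This adds at most $2w\,m^{\kappa/2}\log m$ to the sum of the coefficients, and at most $1/(4m)$ to the error.

In both cases the total error is below $1/m$. The cost is $O(m^{\kappa/2}\log^4m)$, with an absolute constant. ∎

We can now prove the theorem.

*Proof of Theorem 2.* Let $\kappa=(1-1/p)/2$. For each $D$, choose $R$ and $g$ so that $\beta\ge1/2$ and Proposition 4.4 holds. Proposition 4.1 gives the claim about privacy, so it remains to bound the dimension.

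Suppose $\mathcal F$ $\eta$-shatters a tree of depth $m\ge\max\{16,8/\eta\}$. Run a separate factorization in each block, with its features extended by zero. This gives a factorization of the whole kernel with error $1/m\le\eta/8$, $A=1$ and $B=C_\kappa m^\kappa$, where we may assume $C_\kappa\ge1$. Set $s=8B/\eta$. We give each root-to-leaf path a short description.

Fix a path and a function $f=\sum_\theta\nu_\theta K(\theta,\cdot)$ that realizes it, with $\sum_\theta|\nu_\theta|\le1$. Run the factorization on the points of the path, and put $a(f)=\sum_\theta\nu_\theta a(\theta)$. Then $\sum_a|a(f)|\le1$.

Call a feature *heavy* if $|a(f)|\ge1/s$, and *prominent at time $t$* if $|b_t(a)|\ge\eta/8$. At most $s$ features are heavy, and at most $s$ are prominent at each time. List the features in the order in which they first become prominent, breaking ties by order of creation. The list has length at most $ms$. For each heavy feature on the list, the description records its position and the value $a(f)$ rounded to the nearest multiple of $1/s$. There are at most $((ms+1)(2s+3))^s$ descriptions.

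The description determines the path. Indeed, given the first $t-1$ turns we know $x_1,\dots,x_t$, and hence $b_t$ and the list up to time $t$. Estimate $f(x_t)$ using the rounded values of the features that are both heavy and prominent at time $t$. There are four sources of error:

- the factorization, at most $\eta/8$;
- the features that are not heavy, at most $B/s=\eta/8$;
- the features that are not prominent, at most $\eta/8$;
- the rounding, at most $B/(2s)=\eta/16$.

The total is less than $\eta/2$, so the estimate determines the next turn.

It follows that $m\le s\log\big((ms+1)(2s+3)\big)$. Since $s\le Bm$, the logarithm is $O_\kappa(\log m)$, and hence $m\le O_\kappa(m^{2\kappa}/\eta)$. As $1-2\kappa=1/p$, we conclude that $m\le C_p\eta^{-p}$. Trees of smaller depth also satisfy this bound, because no tree of positive depth is shattered at a scale $\eta>2$. ∎

## A Proof of Lemma 4.6

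We first factor kernels on a rooted tree, and then reduce the graph to trees. In a rooted tree, $|u|$ is the depth of $u$, and $z\preceq u$ means that $z$ is $u$ or an ancestor of $u$. Throughout, $m\ge2$.

### A.1 Kernels on Trees

**Lemma A.1.** *Consider a rooted tree of depth at most $H$. Let $0<\lambda<1$, and let $q\ge1$ be an integer. The kernel $\lambda^{d(u,v)}$ has an online factorization of length $m$, error $2(q-1)\ln(1/\lambda)$ and cost $O(\log^2m\cdot\log^2(2+H/q))$.*

*Proof.* Mark the nodes whose depth is a multiple of $q$, and call $|z|/q$ the *level* of a marked node $z$. Set $\gamma_z=1$ at the root and $\gamma_z=1-\lambda^{2q}$ at the other marked nodes. Define
$$c(u,z)=\gamma_z\lambda^{|u|-|z|}\,\mathbf 1\{z\preceq u\}.$$
Summing a geometric series gives $\sum_zc(u,z)\le3$. If $z^\star$ is the deepest marked common ancestor of $u$ and $v$, then telescoping gives
$$\sum_{\text{marked }z\preceq v}c(u,z)\lambda^{|v|-|z|}=\lambda^{|u|+|v|-2|z^\star|}.\tag{4}$$
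The exponent lies between $d(u,v)$ and $d(u,v)+2(q-1)$. So it suffices to factor (4) exactly.

At time $t$, give each marked $z\preceq v_t$ the *rank* $\lfloor\log\#\{s\le t:z\preceq v_s\}\rfloor$. Ranks do not increase down the path, so these nodes form at most $1+\log m$ runs of equal rank. Let $\Lambda=1+\log(1+H/q)$. Split each run into at most $2\Lambda$ segments whose levels form dyadic intervals. For a segment $I$ of rank $k$ with deepest node $z_I$, use the feature
$$a_{I,k}(u)=\sum_{z\in I}c(u,z)\lambda^{|z_I|-|z|}$$
with coefficient $\lambda^{|v_t|-|z_I|}\le1$, creating the feature if it does not yet exist. This reproduces (4), with $B\le2\Lambda(1+\log m)$.

Distinct segments created with the same rank $k$ and the same length are disjoint. Otherwise they would have the same top node and different deepest nodes at the same level. When the later one was created, that top node would have had at least $2^{k+1}$ input points below it, contradicting its rank. So each node belongs to at most $\Lambda(1+\log m)$ features, and $A\le3\Lambda(1+\log m)$. ∎

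**Lemma A.2.** *Let $\phi:\mathbb Z_{\ge0}\to[0,1]$ vanish above $H\ge1$. On any finite rooted tree, the kernel $\phi(d(u,v))$ has an exact factorization of cost $O(H^3)$, for every length.*

*Proof.* For a node $z$ and an integer $l$ with $|z|\le l\le|z|+H$, define
$$a_{z,l}(u)=\mathbf 1\{z\preceq u\}\big(\phi(|u|+l-2|z|)-\phi(|u|+l-2|z|+2)\big),$$
omitting the second term when $z$ is the root. By telescoping, $\phi(d(u,v))$ is the sum of $a_{z,|v|}(u)$ over the at most $H+1$ nodes $z\preceq v$ with $|v|-|z|\le H$. For each $u$, at most $(H+1)^2$ features are nonzero, and each is bounded by one. ∎

### A.2 From Graphs to Trees

*Proof of Lemma 4.6.* Let $H=R^22^j$, and define $m_1$ by $m_1^{\kappa'}=3^{R^22^R+1}$. If $m>m_1$, use the indicators of single vertices as features. This factorization is exact, and its cost is at most the size of a ball of radius $H$. That size is at most $3^{H+1}\le m^{\kappa'}$.

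Now suppose $\sqrt R\le m\le m_1$, and take the girth $g>12m_1^4R^22^R$. Let $r_i=10^iH$. At each time $t$, the pigeonhole principle gives an index $0\le i\le\log m$ and an integer $k$ with
$$\lfloor\log N_t(r_i)\rfloor=\lfloor\log N_t(r_{i+1})\rfloor=k.$$
Take the least such $i$. Attach $v_t$ to a center $c$ by Lemma 4.5, with a separate set of centers for each pair $(i,k)$.

The ball of radius $3r_i$ about $c$ contains $v_t$ and the support of $k_j(\cdot,v_t)$. Since $r_i\le m^4H$, the girth bound makes this ball an isometrically embedded tree, which we root at $c$. By (2), the sign on this tree factors as $\mathrm{sg}(u,c)\,\mathrm{sg}(c,v)$, and the two factors can be absorbed into the features and the coefficients.

Run a separate factorization for each center, with its features extended by zero outside its ball. Centers with the same pair $(i,k)$ are more than $9r_i$ apart, so their balls are disjoint. Each vertex therefore lies in at most $(1+\log m)^2$ balls, and this multiplies the cost. It remains to factor $|k_j|$ on each tree.

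If $m\le e^{R^2/4}$, then $|k_j|$ differs from $e^{-d/2^j}$ by at most $e^{-R^2}\le1/(2m^2)$. Apply Lemma A.1 with $\lambda=e^{-1/2^j}$ and $q=\lceil2^j/(4m^2)\rceil$. It adds an error of at most $1/(2m^2)$. The depth of the tree divided by $q$ is at most $12m^6R^2\le12m^{10}$. So the total cost is $O(\log^6m)$.

If $m>e^{R^2/4}$, then $H\le R^22^R=e^{O(\sqrt{\log m})}$. Lemma A.2 gives an exact factorization of total cost $e^{O(\sqrt{\log m})}$.

Since $m\ge\sqrt R$, both costs are at most $m^{\kappa'}$ when $R$ is large enough. ∎
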